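# COMPLEXITY BARRIERS TO EXISTENTIALLY POLYTIME THEOREMS FOR CARTESIAN $P_*(\kappa)$ HORIZONTAL LINEAR COMPLEMENTARITY PROBLEMS OVER SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $\kappa\ge0$. For any rational linear complementarity problem (LCP), one can establish in polynomial time that it is solvable, that it is unsolvable, or that its matrix is not $P_*(\kappa)$. Darvay and Rigó proposed to look for a similar framework for horizontal LCPs over Cartesian products of symmetric cones. We consider this question when no interior point is assumed. For every $\kappa>0$, one nonpolyhedral factor of any fixed type makes such an algorithm impossible, unless P = NP. Even short certificates do not exist: binary ones would give NP = coNP, and real ones would give coNP $\subseteq\exists\mathbb R$. Real certificates do exist in the remaining cases, namely for $\kappa=0$ and for the orthant, and an asymptotic duality theorem holds for all $\kappa$. The main tool is a gap theorem for ordinary LCPs: for every $\kappa>0$, it is NP-hard to distinguish $P$-matrices of handicap at most $\kappa$ from matrices whose homogeneous LCP has a nonzero solution.

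**JEL code:** C61

**Keywords.** Horizontal linear complementarity problem; Cartesian product of symmetric cones; handicap; duality; EP theorem; hardness of approximation

## 1. Introduction

Kojima et al. [20] proved that interior-point algorithms (IPAs) solve LCPs with $P_*(\kappa)$-matrices in time polynomial in $\kappa$ and the input size. The least admissible $\kappa$ is the *handicap* of the matrix. Väliaho [28] showed that it is finite exactly for sufficient matrices. Luo and Xiu [21] and Asadi et al. [2] extended the theory to Cartesian products of symmetric cones. Darvay and Rigó [8] analysed a whole class of IPAs for the symmetric cone horizontal LCP (SCHLCP). They assumed the Cartesian $P_*(\kappa)$-property and a strictly feasible starting point.

Hypotheses of this type are hard to verify [7, 22, 27]. Over the orthant, duality makes verification unnecessary. Fukuda and Terlaky [13] proved a duality theorem for sufficient LCPs. Fukuda, Namiki and Tamura [12] gave it an *existentially polytime* (EP) form, in the sense of Cameron and Edmonds [5]: every rational LCP has a short solution, a short proof of unsolvability, or a short proof that its matrix is not sufficient. Illés, Nagy and Terlaky [16, 17, 18] obtained polynomial-time versions for a prescribed $\kappa$. The last research problem in [8] asks for a framework of this kind over symmetric cones.

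Some change is unavoidable, since the Farkas lemma fails for nonpolyhedral cones. In semidefinite programming, however, Ramana [25] repaired this failure with an exact dual of polynomial size. One may therefore expect an EP theorem with a suitably extended dual problem.

Our purpose is to show that, under standard complexity assumptions, no dual problem can serve. We prove the following results.

- For every $\kappa>0$, it is NP-hard to distinguish $P$-matrices of handicap at most $\kappa$ from matrices whose homogeneous LCP has a nonzero solution. The same holds with "matrices that are not $P_0$" as the second case (Theorem 5.1, Corollary 5.1).
- Unless coNP $\subseteq\exists\mathbb R$, an EP theorem with real certificates exists for the SCHLCP exactly when $\kappa=0$ or the cone is an orthant. In all other cases a polynomial-time version would imply P = NP (Theorem 5.3). One three-dimensional second-order cone next to an orthant is enough.
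- For every $\kappa$, duality survives in an asymptotic form, and in a form whose certificates rely on the $P_*(\kappa)$ hypothesis (Theorems 3.1 and 3.2).

The hard instances have no interior point. Thus the result does not conflict with algorithms that are given one.

The closest earlier hardness results are due to Ma, Végh and Vladu [22]. They proved that every matrix class between $P$ and $P_0$ is coNP-hard to recognize. They also proved that, on $P$-matrices, one plus four times the handicap is NP-hard to approximate within a factor below $17/16$. Corollary 5.1 strengthens the first result: the class need only contain the $P$-matrices of arbitrarily small fixed handicap. Theorem 5.1 also places the failure of uniqueness at a known right-hand side, which is essential for the application to cones.

Several ingredients come from earlier work. Subspaces that contain a vector with one nonzero entry per block, or else have only spread-out vectors, appear in Guruswami et al. [14] and Briët, Regev and Saket [4]. They rest on the smoothness technique of Khot [19]. We need a version that also covers vectors concentrated on few blocks, and we derive it with the tensorization argument of Dinur and Steurer [9]. Our coordinates form a biased long code, and we complete a subspace to a matrix in the variables $x\pm s$ of Minty [23]. Section 3 uses Tikhonov regularization and degree theory, as in [10].

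Section 2 formulates the problem. Section 3 gives the positive results. Section 4 constructs the matrices, and Section 5 analyses them and proves the main theorems. Section 6 contains final remarks. The quoted results are collected in the Appendix.

## 2. General symmetric cone horizontal linear complementarity problems and EP theorems

Let $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_m$ be a product of simple Euclidean Jordan algebras, with the trace inner product and cone of squares $\mathcal K$. For $z=(x,s)$ we put $\|z\|^2=\|x\|^2+\|s\|^2$. We call $z$ *complementary* if $x,s\in\mathcal K$ and $\langle x,s\rangle=0$. Given linear operators $Q,R$ on $\mathcal V$ and $q\in\mathcal V$, the problem is
$$Qx+Rs=q,\qquad (x,s)\ \text{complementary}.\tag{SCHLCP}$$
A pair is *feasible* if it satisfies the equation and $x,s\in\mathcal K$. Its *gap* is $\langle x,s\rangle$. Define
$$H_\kappa(x,s)=\langle x,s\rangle+4\kappa\sum_{i=1}^m\max\{0,\langle x^{(i)},s^{(i)}\rangle\}.$$
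The pair $(Q,R)$ has the *Cartesian $P_*(\kappa)$-property* if $Qx+Rs=0$ implies $H_\kappa(x,s)\ge0$. For $\mathcal V_i=\mathbb R$, $Q=M$ and $R=-I$, this is the $P_*(\kappa)$-property of the matrix $M$.

Fix a rational $\kappa\ge0$ and a simple algebra $\mathcal E$ in its standard rational coordinates. An *instance* is a rational triple $(Q,R,q)$ over a product whose factors are $\mathbb R$ or $\mathcal E$. An EP theorem supplies, for every instance, an efficiently checkable proof of at least one of three statements:

- **(A)** the problem has a solution;
- **(B)** the problem has no solution;
- **(C)** $(Q,R)$ does not have the Cartesian $P_*(\kappa)$-property.

Irrational certificates are natural in conic optimization. We therefore also use the class $\exists\mathbb R\supseteq\mathrm{NP}$ of problems that reduce in polynomial time to the solvability of systems of real polynomial equations and inequalities [26]. Statements (A) and (C) have evident real certificates, so the issue is (B).

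**Definition 2.1.** A set $\mathcal B$ of instances is an *unsolvability test* for $(\mathcal E,\kappa)$ if

1. no instance in $\mathcal B$ has a solution;
2. $\mathcal B$ contains every unsolvable instance with the Cartesian $P_*(\kappa)$-property.

In any EP theorem, the instances having a certificate for (B) form an unsolvability test. It lies in NP if the certificates are binary, and in $\exists\mathbb R$ if they are real. Conversely, a test in $\exists\mathbb R$ yields an EP theorem with real certificates. Definition 2.1 puts no restriction on the form of the dual problem.

## 3. Duality results for Cartesian $P_*(\kappa)$-SCHLCPs

For $0<t\le1$ consider the regularized problem
$$Q(x-ts)+R(s-tx)=q,\qquad (x,s)\ \text{complementary}.\tag{3.1}$$
Both theorems of this section follow from one estimate.

**Lemma 3.1.** *Let $(Q,R)$ have the Cartesian $P_*(\kappa)$-property. Then (3.1) is solvable for every $q$. If $\bar z=(\bar x,\bar s)$ is feasible for (SCHLCP), every solution $z$ of (3.1) satisfies*
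$$\|z\|^2\le(1+4\kappa)\Big(\|\bar z\|^2+\frac2t\langle\bar x,\bar s\rangle\Big).\tag{3.2}$$

*Proof.* The pair $(x-ts-\bar x,\ s-tx-\bar s)$ solves the homogeneous equation. Let $g_i$ be its inner product in block $i$. We have $\langle x^{(i)},s^{(i)}\rangle=0$, and inner products of elements of the cone are nonnegative. Hence
$$g_i\le-t\|z^{(i)}\|^2+t\langle z^{(i)},\bar z^{(i)}\rangle+\langle\bar x^{(i)},\bar s^{(i)}\rangle\le-\frac t2\|z^{(i)}\|^2+c_i,$$
where $c_i=\frac t2\|\bar z^{(i)}\|^2+\langle\bar x^{(i)},\bar s^{(i)}\rangle\ge0$. The $P_*(\kappa)$-property gives $0\le-\frac t2\|z\|^2+(1+4\kappa)\sum_ic_i$, which is (3.2).

The complementary pairs are the pairs $(y_+,y_-)$ with $y\in\mathcal V$. Put
$$F_t(y)=Q(y_+-ty_-)+R(y_--ty_+).$$
By (3.2) with $q=0$ and $\bar z=0$, the map $F_t$ vanishes only at the origin. Since $F_1=Q-R$ is linear, every $F_t$ has degree $\pm1$ on the unit ball. Its range contains a neighbourhood of the origin, and so equals $\mathcal V$ by positive homogeneity. □

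The first consequence concerns the linear dual problem
$$Q^*w\in\mathcal K,\qquad R^*w\in\mathcal K,\qquad\langle q,w\rangle=-1.\tag{D}$$

**Theorem 3.1.** *Let $(Q,R)$ have the Cartesian $P_*(\kappa)$-property. Then exactly one of the following holds: (D) is solvable, or there are complementary pairs with $\|Qx+Rs-q\|$ arbitrarily small.*

*Proof.* By the separation theorem, (D) is unsolvable if and only if $q$ lies in the closure of $Q\mathcal K+R\mathcal K$. It remains to show that every $q'\in Q\mathcal K+R\mathcal K$ is a limit of images of complementary pairs. Solve (3.1) with right-hand side $q'$. By (3.2), $\|z\|=O(t^{-1/2})$. Therefore $Qx+Rs-q'=t(Qs+Rx)$ tends to zero with $t$. □

Exact unsolvability can also be certified, provided that the hypothesis is trusted.

**Theorem 3.2.** *There is a set $\mathcal B'\in\exists\mathbb R$ such that an instance with the Cartesian $P_*(\kappa)$-property is unsolvable if and only if it belongs to $\mathcal B'$.*

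*Proof.* By Theorem A.1, a solvable instance has a solution of norm at most $B=2^{2^j}$, where $j$ is a fixed polynomial in the encoding length. Let $\mathcal B'$ consist of the instances for which (3.1) has a solution with $\|z\|^2>(1+4\kappa)B^2$, for some $t\in(0,1]$. The number $B$ is defined by $j$ squarings, so $\mathcal B'\in\exists\mathbb R$.

If the instance is solvable, (3.2) shows that it is not in $\mathcal B'$. If it is unsolvable, the solutions of (3.1) are unbounded as $t\to0$, because a limit point would solve (SCHLCP). □

**Corollary 3.1.** *If $\kappa=0$ or $\mathcal E=\mathbb R$, there is an unsolvability test in $\exists\mathbb R$.*

*Proof.* The $P_*(0)$-property states that a rational quadratic form is nonnegative on a rational subspace. This can be checked in polynomial time. Hence the $P_*(0)$ instances in $\mathcal B'$ form a test in $\exists\mathbb R$.

If $\mathcal E=\mathbb R$, the image of the set of complementary pairs is a finite union of polyhedral cones, so it is closed. By Theorem 3.1, the solvability of (D) is a test. □

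## 4. New class of matrices with small handicap

We now fix a rational $\kappa>0$ and associate a matrix with every 3-CNF formula. Let $\gamma$ be the constant of Theorem A.2. A formula is called *far* if every assignment falsifies at least a fraction $\gamma$ of its clauses.

Choose an integer $D\ge\max\{10^4,70/\kappa\}$ and put
$$\rho=\frac1D,\qquad\lambda=\sqrt{1-\frac{\gamma^2}{288}}.$$
Then choose an integer $\ell$, and after it an integer $k\ge\ell$, such that
$$2\lambda^\ell+2\cdot7^\ell(\ell/k)^{1/4}\le\sqrt\rho.\tag{4.1}$$
These constants depend only on $\kappa$. We write $[N]=\{1,\dots,N\}$.

Let $\Phi$ have $N$ clauses, each on three distinct variables. Number the seven satisfying assignments of each clause, and call the numbers $\alpha\in[7]$ *labels*. For a variable $u$ of a clause $v$, let $\pi_{v,u}(\alpha)\in\{0,1\}$ be the value that $\alpha$ gives to $u$. We regard a dummy variable $*$ as belonging to every clause, with $\pi_{v,*}(\alpha)=0$.

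A tuple $S\in[N]^k$ of clauses has the label set $\Lambda=[7]^k$. A *view* of $S$ is a triple
$$\omega=\big(J,\ (u_i)_{i\in J},\ (S_i)_{i\notin J}\big),$$
where $J\subseteq[k]$, $|J|=\ell$, and $u_i$ is a variable of $S_i$, possibly $*$. It determines the projection
$$\pi_{S,\omega}(\alpha)=\big((\pi_{S_i,u_i}(\alpha_i))_{i\in J},\ (\alpha_i)_{i\notin J}\big).$$
For $a_S\in\mathbb R^\Lambda$ put
$$a_{S\to\omega}(\beta)=\sum_{\alpha:\ \pi_{S,\omega}(\alpha)=\beta}a_S(\alpha).$$

**Definition 4.1.** The subspace $\mathcal H$ consists of the families $a=(a_S)_{S\in[N]^k}$ such that $a_{S\to\omega}=a_{S'\to\omega}$ whenever $\omega$ is a view of both $S$ and $S'$.

Let $n=N^kD^{|\Lambda|}$, and index $\mathbb R^n$ by the pairs $(S,\theta)$ with $\theta\in[D]^\Lambda$. For $a\in\mathcal H$ define
$$x(a)_{S,\theta}=\sum_{\alpha:\ \theta_\alpha=1}a_S(\alpha),\qquad s(a)_{S,\theta}=\sum_{\alpha:\ \theta_\alpha=2}a_S(\alpha),$$
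and put $p(a)=x(a)+s(a)$ and $y(a)=x(a)-s(a)$. Throughout, $S$ and $\theta$ are uniformly distributed when they appear in an expectation.

The next lemma shows that these pairs are almost monotone for every formula.

**Lemma 4.1.** *For $a\in\mathcal H$,*
$$\|y(a)\|^2=2\rho n\,\mathbb E\|a_S\|^2,\qquad\|p(a)\|^2\ge(1-2\rho)\|y(a)\|^2.$$

*Proof.* Fix $S$. The coordinates of $\theta$ are independent, so $\mathbb E_\theta\,y(a)_{S,\theta}^2=2\rho\|a_S\|^2$ and
$$\mathbb E_\theta\,x(a)_{S,\theta}\,s(a)_{S,\theta}=\rho^2\sum_{\alpha\ne\alpha'}a_S(\alpha)a_S(\alpha')\ge-\rho^2\|a_S\|^2.$$
Now use $\|p\|^2=\|y\|^2+4\langle x,s\rangle$. □

In particular, $a\mapsto p(a)$ is injective, and the following procedure is well defined.

---

**Algorithm 4.1: construction of the matrix $M$ from the formula $\Phi$**

**begin**

  compute a rational basis $a^1,\dots,a^h$ of $\mathcal H$;

  $U:=[p(a^1),\dots,p(a^h)]$; $W:=[y(a^1),\dots,y(a^h)]$;

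  $C:=W(U^TU)^{-1}U^T$, with $C:=0$ if $h=0$;

  **if** $I+C$ is nonsingular **then** $M:=(I+C)^{-1}(I-C)$ **else** $M:=0$;

**end.**

---

For fixed $\kappa$, the algorithm performs rational linear algebra on matrices of polynomial size. Note that $Cp=y(a)$, where $p(a)$ is the orthogonal projection of $p$ onto the range of $U$. If $I+C$ is nonsingular, then
$$s=Mx\iff x-s=C(x+s).\tag{4.3}$$

## 5. Complexity analysis

In Lemmas 5.1–5.5 we assume that $\Phi$ is far. The first three lemmas show that every vector of $\mathcal H$ is spread over many labels.

Draw a clause $v$ uniformly. Let $u=*$ with probability $1/2$, and otherwise let $u$ be a uniformly chosen true variable of $v$. For $f=(f_v)$ with $f_v\in\mathbb R^7$, define
$$(Gf)(u,\beta)=\mathbb E\Big[\sum_{\alpha:\ \pi_{v,u}(\alpha)=\beta}f_v(\alpha)\ \Big|\ u\Big],\qquad\|Gf\|^2=\mathbb E\sum_\beta(Gf)(u,\beta)^2.$$

**Lemma 5.1.** *If $f\ge0$, then $\|Gf\|^2\le\lambda^2\,\mathbb E\|f_v\|_1^2$.*

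*Proof.* Write $f_v=t_v\phi_v$, where $t_v=\|f_v\|_1$ and $\phi_v$ is a probability vector. We may assume $\mathbb Et_v^2=1$. Put $\bar t=\mathbb Et_v$ and $\sigma^2=1-\bar t^{\,2}$. Let $\|\cdot\|_0$ denote the same norm conditioned on $u\ne*$. Then
$$\|Gf\|^2=\tfrac12\bar t^{\,2}+\tfrac12\|Gf\|_0^2.$$
By Jensen's inequality, $\|Gg\|_0^2\le\mathbb E\|g_v\|_1^2$ for all $g\ge0$. If $\sigma\ge\gamma/12$, this already gives $\|Gf\|^2\le1-\sigma^2/2\le\lambda^2$.

Suppose $\sigma<\gamma/12$. Give each true variable $u$ a value $\beta_u$ that maximizes $(G\phi)(u,\cdot)$. This assignment falsifies at least a fraction $\gamma$ of the clauses. Every label of a falsified clause disagrees with it on at least one of three variables. Since $(G\phi)(u,\cdot)$ is a probability vector,
$$\|G\phi\|_0^2\le\mathbb E\big[(G\phi)(u,\beta_u)\mid u\ne*\big]\le1-\gamma/3.$$
From $f_v\le\phi_v+|t_v-\bar t|\phi_v$ we obtain $\|Gf\|_0\le1-\gamma/6+\sigma\le1-\gamma/12$. Thus $\|Gf\|^2\le1-\gamma/24\le\lambda^2$. □

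Next, draw $S$ and an $\ell$-element set $J$ uniformly and independently. For $i\in J$, draw $u_i$ from $S_i$ as above, independently. This produces a random view $\omega$ of $S$. For a family $f=(f_S)$ put $\bar f_\omega=\mathbb E[f_{S\to\omega}\mid\omega]$. The following argument is that of [9].

**Lemma 5.2.** *If $f\ge0$, then $\mathbb E\|\bar f_\omega\|^2\le\lambda^{2\ell}\,\mathbb E\|f_S\|_1^2$.*

*Proof.* Fix $J$. The map $f\mapsto\bar f$ applies $G$ in each coordinate $i\in J$ and the identity in the other coordinates. Let $T$ be the operator that sums over the label in one coordinate.

Operators acting in different coordinates commute, and both $G$ and $T$ preserve nonnegativity. The squared norm is a nonnegative combination of squared norms in coordinate $i$, taken over the indices of the other coordinates. By Lemma 5.1, replacing $G$ by $\lambda T$ in coordinate $i$ therefore does not decrease the norm. After $\ell$ replacements we reach
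$$\lambda^{2\ell}\,\mathbb E\sum_{(\alpha_i)_{i\notin J}}\Big(\sum_{(\alpha_i)_{i\in J}}f_S(\alpha)\Big)^2\le\lambda^{2\ell}\,\mathbb E\|f_S\|_1^2.$$
It remains to average over $J$. □

The next estimate requires no assumption on how the norm of $a$ is distributed among the tuples.

**Lemma 5.3.** *Every $a\in\mathcal H$ satisfies $\mathbb E\|a_S\|_\infty^2\le\rho\,\mathbb E\|a_S\|^2$.*

*Proof.* Assume $\mathbb E\|a_S\|^2=1$. Put $m_S=\|a_S\|_\infty$ and $\mu^2=\mathbb Em_S^2$, and let $\alpha_S$ be a label at which $m_S$ is attained. Define $\varepsilon_{S,J}\ge0$ by
$$\varepsilon_{S,J}^4=\sum a_S(\alpha)^2a_S(\alpha')^2,$$
where the sum runs over the pairs $\alpha\ne\alpha'$ that agree outside $J$. Two distinct labels agree outside $J$ with probability at most $\ell/k$. Hence $\mathbb E_J\,\varepsilon_{S,J}^2\le\sqrt{\ell/k}\,\|a_S\|^2$, and
$$(\mathbb E\,\varepsilon_{S,J}^2)^{1/2}\le(\ell/k)^{1/4}.\tag{5.1}$$

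A fibre of $\pi_{S,\omega}$ has at most $7^\ell$ labels, all of which agree outside $J$. Apart from one entry of largest absolute value, every entry of $a_S$ in that fibre has absolute value at most $\varepsilon_{S,J}$. So the sum over the fibre differs from that one entry by at most $7^\ell\varepsilon_{S,J}$.

Put $\tau=\lambda^\ell$ and define two nonnegative families. Let $f_S$ equal $m_S$ at $\alpha_S$ and zero elsewhere. Let $g_S(\alpha)=|a_S(\alpha)|$ if $|a_S(\alpha)|>\tau\|a_S\|$, and $g_S(\alpha)=0$ otherwise. Then $\|f_S\|_1=m_S$ and $\|g_S\|_1\le\|a_S\|/\tau$.

Given $\omega$, draw $S'$ independently of $S$ from the same conditional distribution. Then $(S',J)$ is distributed as $(S,J)$. Let $\beta=\pi_{S,\omega}(\alpha_S)$. Since $a\in\mathcal H$,
$$m_S-7^\ell\varepsilon_{S,J}\le|a_{S\to\omega}(\beta)|=|a_{S'\to\omega}(\beta)|\le g_{S'\to\omega}(\beta)+\tau\|a_{S'}\|+7^\ell\varepsilon_{S',J}.$$
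Multiply by $m_S$ and take expectations. By conditional independence and Lemma 5.2,
$$\mathbb E\,m_S\,g_{S'\to\omega}(\beta)=\mathbb E\langle\bar f_\omega,\bar g_\omega\rangle\le\lambda^{2\ell}\mu/\tau.$$
The other terms are bounded by the Cauchy–Schwarz inequality and (5.1). We obtain
$$\mu^2\le\mu\big(\lambda^{2\ell}/\tau+\tau+2\cdot7^\ell(\ell/k)^{1/4}\big).$$
By (4.1), $\mu\le\sqrt\rho$. □

Spread vectors produce large coordinatewise products. The constant in the next lemma does not depend on $\rho$.

**Lemma 5.4.** *For every $a\in\mathcal H$,*
$$\sum_{i=1}^n\big|p(a)_i^2-y(a)_i^2\big|\ge\frac1{14}\|y(a)\|^2.$$

*Proof.* Fix $S$ and condition on the set $A=\{\alpha:\theta_\alpha\in\{1,2\}\}$. Then $p(a)_{S,\theta}$ is constant, while $y(a)_{S,\theta}=\sum_{\alpha\in A}\pm a_S(\alpha)$ with independent uniform signs. Thus
$$Z=p(a)_{S,\theta}^2-y(a)_{S,\theta}^2$$
is a polynomial of degree at most two in these signs. With $\sigma_A^2=\sum_{\alpha\in A}a_S(\alpha)^2$, its conditional variance is
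$$2\Big(\sigma_A^4-\sum_{\alpha\in A}a_S(\alpha)^4\Big)\ge2\max\{0,\ \sigma_A^2-\|a_S\|_\infty^2\}^2.$$
Theorem A.3 and $\sqrt2/9>1/7$ give
$$\mathbb E\big[|Z|\ \big|\ S,A\big]\ge\tfrac17\big(\sigma_A^2-\|a_S\|_\infty^2\big).$$
The mean of $\sigma_A^2$ for fixed $S$ is $2\rho\|a_S\|^2$. Lemma 5.3 therefore yields $\mathbb E|Z|\ge\frac\rho7\,\mathbb E\|a_S\|^2$. The claim follows from Lemma 4.1. □

We can now pass from $\mathcal H$ to the whole space.

**Lemma 5.5.** *If $x-s=C(x+s)$, then*
$$H_\kappa(x,s)\ge\frac\rho4\|x+s\|^2\ge\frac\rho5\|x\|^2.$$

*Proof.* Put $p=x+s$ and $y=x-s=Cp$. If $p=0$, then $x=s=0$, so we may assume $\|p\|=1$. Write $p=p^0+p^1$, where $p^0=p(a)$ and $p^1$ is orthogonal to the range of $U$. Then $y=y(a)$.

Lemma 4.1 gives $\|y\|^2\le1/(1-2\rho)\le3/2$. Hence $\|x\|^2\le\frac12(\|p\|^2+\|y\|^2)\le\frac54$, which proves the second inequality.

For the first one, let
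$$g=\sum_i(p_i^2-y_i^2),\qquad g_+=\sum_i\max\{0,\ p_i^2-y_i^2\}.$$
Then $4H_\kappa(x,s)=g+4\kappa g_+$, and we must show that this is at least $\rho$. This is clear if $g\ge\rho$, so suppose $g<\rho$. By Lemma 4.1,
$$g=\|p^1\|^2+\|p^0\|^2-\|y\|^2\ge\|p^1\|^2-3\rho.$$
Thus $g\ge-3\rho$ and $\|p^1\|\le2\sqrt\rho$. Also $\|y\|^2=1-g>1-\rho$. By Lemma 5.4 and $\rho\le10^{-4}$,
$$\sum_i|p_i^2-y_i^2|\ge\frac{\|y\|^2}{14}-\|p^1\|\,\|p+p^0\|\ge\frac{1-\rho}{14}-4\sqrt\rho>0.031.$$
The left-hand side equals $2g_+-g$. Therefore $g_+>\frac12(0.031-3\rho)>1/70$. Since $\kappa\ge70\rho$, we get $g+4\kappa g_+\ge-3\rho+4\rho=\rho$. □

This completes the preparation for the gap theorem.

**Theorem 5.1.** *For every rational $\kappa>0$ there is a rational $\eta>0$ such that Algorithm 4.1 maps, in polynomial time, a formula $\Phi$ to a rational matrix $M$ with the following properties.*

1. *If $\Phi$ is satisfiable, there is a rational $x\ne0$ with $x\ge0$, $Mx\ge0$ and $x^TMx=0$.*
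2. *If $\Phi$ is far, then $H_\kappa(x,Mx)\ge\eta\|x\|^2$ for all $x$. In particular, $M$ is a $P$-matrix of handicap at most $\kappa$.*

*Hence it is NP-hard to distinguish these two types of matrices.*

*Proof.* Let $\Phi$ be satisfiable. A satisfying assignment determines a label $\alpha_S$ for each $S$. Let $a_S$ be the unit vector at $\alpha_S$. The projection $\pi_{S,\omega}(\alpha_S)$ depends only on $\omega$, so $a\in\mathcal H$.

The vectors $x(a)$ and $s(a)$ are the indicators of the disjoint nonempty sets $\{\theta_{\alpha_S}=1\}$ and $\{\theta_{\alpha_S}=2\}$. Also $Cp(a)=y(a)$. If $I+C$ is nonsingular, (4.3) gives $s(a)=Mx(a)$. Otherwise $M=0$ and assertion 1 is trivial.

Let $\Phi$ be far. If $(I+C)s=0$, then Lemma 5.5 applies to $(0,s)$ and gives $s=0$. So (4.3) holds, and Lemma 5.5 proves the inequality with $\eta=\rho/5$. For $x\ne0$ it forces some product $x_i(Mx)_i$ to be positive, which is the $P$-property.

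The last statement follows from Theorem A.2. □

Recall that $M$ is an $R_0$-matrix if no vector as in assertion 1 exists over the reals. It is *semimonotone* if every nonzero $x\ge0$ has an index with $x_i>0$ and $(Mx)_i\ge0$. All $P_0$-matrices, and hence all sufficient matrices, are semimonotone [6].

**Corollary 5.1.** *Let $\kappa>0$. Consider a matrix class that contains all $P$-matrices of handicap at most $\kappa$. If it consists of $R_0$-matrices, or if it consists of semimonotone matrices, then it is coNP-hard to recognize. In particular, it is NP-hard to distinguish $P$-matrices of handicap at most $\kappa$ from matrices that are not $P_0$.*

*Proof.* We may assume that $\kappa$ is rational. The first case is Theorem 5.1. For the second, put $M'=M-\frac{\eta}{2(1+4\kappa)}I$. If $\Phi$ is far, then $H_\kappa(x,M'x)\ge\frac\eta2\|x\|^2$. If $\Phi$ is satisfiable, the vector $x$ of assertion 1 has $(M'x)_i<0$ whenever $x_i>0$. □

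Over the orthant, the problem $s=Mx$ always has the solution $x=0$. A single nonpolyhedral factor can exclude this solution while preserving the bound on the handicap.

**Theorem 5.2.** *Let $\mathcal E$ have rank at least two and let $\kappa>0$ be rational. From $\Phi$ one can compute in polynomial time an instance over $\mathbb R^n\times\mathcal E$ with the following properties.*

1. *If $\Phi$ is satisfiable, the instance has a rational solution.*
2. *If $\Phi$ is far, the instance has the Cartesian $P_*(\kappa)$-property, and every feasible pair has gap at least $1$.*

*Proof.* Take a rational primitive idempotent $c\in\mathcal E$, with Peirce decomposition $\mathcal E=\mathcal E_1\oplus\mathcal E_{1/2}\oplus\mathcal E_0$. Choose a rational $d\ne0$ in $\mathcal E_{1/2}$. Let $M$ and $\eta$ be as in Theorem 5.1, and choose a rational $\nu>0$ of polynomial size with
$$\nu^2n\max\{\|d\|^2/4,\ 1+4\kappa\}\le\eta.$$
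Denote the variables in $\mathbb R^n$ by $x,s$, and those in $\mathcal E$ by $\xi,\zeta$. Subscripts indicate Peirce components, and $\mathbf 1$ is the all-ones vector. The equations are
$$Mx-s=0,\qquad\xi_0=0,\qquad\zeta_1=0,\qquad\xi_{1/2}-\zeta_{1/2}+\nu(\mathbf 1^Tx)\,d=d.\tag{5.2}$$
They take values in $\mathbb R^n$, $\mathcal E_0$, $\mathcal E_1$ and $\mathcal E_{1/2}$, so they define an instance of (SCHLCP).

If $\Phi$ is satisfiable, scale the vector of Theorem 5.1 so that $\nu\mathbf 1^Tx=1$, and take $\xi=\zeta=0$. This is a solution.

Let $\Phi$ be far. A solution of the homogeneous equations satisfies
$$\langle\xi,\zeta\rangle=\|\xi_{1/2}\|^2+\nu(\mathbf 1^Tx)\langle\xi_{1/2},d\rangle\ge-\frac{\nu^2n\|d\|^2}4\|x\|^2\ge-\eta\|x\|^2.$$
The value of $H_\kappa$ on the whole product is at least $H_\kappa(x,Mx)+\langle\xi,\zeta\rangle\ge0$. This is the Cartesian $P_*(\kappa)$-property.

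Now consider a feasible pair. By Proposition A.1, $\xi_{1/2}=\zeta_{1/2}=0$. Hence $\nu\mathbf 1^Tx=1$ and $\|x\|^2\ge1/(\nu^2n)$. All products $x_is_i$ are nonnegative, so the gap is at least
$$x^Ts=\frac{H_\kappa(x,s)}{1+4\kappa}\ge\frac{\eta}{(1+4\kappa)\nu^2n}\ge1.\qquad\square$$

For symmetric $2\times2$ matrices, the last three equations of (5.2) can be taken as $\xi_{22}=0$, $\zeta_{11}=0$ and $\xi_{12}-\zeta_{12}+\nu\mathbf 1^Tx=1$.

Combining the results gives the classification announced in the Introduction.

**Theorem 5.3.** *Let $\mathcal E$ be a simple Euclidean Jordan algebra and let $\kappa\ge0$ be rational. If $\kappa=0$ or $\mathcal E=\mathbb R$, there is an unsolvability test for $(\mathcal E,\kappa)$ in $\exists\mathbb R$. In every other case:*

1. *an unsolvability test in $\exists\mathbb R$ implies coNP $\subseteq\exists\mathbb R$;*
2. *an unsolvability test in NP implies NP = coNP;*
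3. *a polynomial-time algorithm that selects, for every instance, a true statement among (A), (B) and (C) implies P = NP. This holds even if it gives no certificate and (A) is weakened to "some feasible pair has gap less than 1".*

*Assertions 1–3 hold already for instances with exactly one factor $\mathcal E$.*

*Proof.* The first statement is Corollary 3.1. Let $\kappa>0$ and $\mathcal E\ne\mathbb R$, and let $\mathcal B$ be an unsolvability test. By Definition 2.1, the instance of Theorem 5.2 lies in $\mathcal B$ if $\Phi$ is far, and lies outside $\mathcal B$ if $\Phi$ is satisfiable. By Theorem A.2, $\mathcal B$ is coNP-hard. This gives assertions 1 and 2.

If $\Phi$ is far, (B) is the only true statement, even after (A) is weakened. If $\Phi$ is satisfiable, (B) is false. The algorithm of assertion 3 therefore distinguishes the two cases. □

**Remark 5.1.** For exact solutions, the horizontal form is not needed. Replace $\xi_0=0$ in (5.2) by $\zeta_0=e-c$, where $e$ is the identity of $\mathcal E$. The result is a standard symmetric cone LCP, and the verification of the $P_*(\kappa)$-property is unchanged. In a solution, $\zeta_1=0$ forces $\zeta=e-c$, and complementarity then forces $\xi_{1/2}=0$. So the problem is solvable if $\Phi$ is satisfiable and unsolvable if $\Phi$ is far. Thus assertions 1–3, with the exact form of (A), hold for standard problems too.

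## 6. Conclusions and further research

Unless the stated complexity classes collapse, the exact EP theorem for general LCPs extends to a nonpolyhedral symmetric cone only in the monotone case, $\kappa=0$. Theorem 3.2 locates the obstruction. Under the Cartesian $P_*(\kappa)$ hypothesis, unsolvability does have short real certificates. What cannot be achieved is a certificate that remains valid when the hypothesis fails. A general framework in the sense of [8] must therefore assume more, for instance an interior point, or tolerate a residual in the equations, as Theorem 3.1 does.

The degree of our reduction grows quickly as $\kappa\to0$. It remains open whether Theorem 5.1 holds when $\kappa$ is inverse polynomial in the dimension. Our results also leave open whether a $P$-matrix LCP can be solved in polynomial time, since the matrices built from satisfiable formulas are not $P$-matrices.

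## Appendix

Every element $y$ of a Euclidean Jordan algebra has a unique decomposition $y=y_+-y_-$ with $(y_+,y_-)$ complementary, and both parts depend continuously on $y$. An idempotent $c$ gives an orthogonal decomposition into the eigenspaces $\mathcal E_1$, $\mathcal E_{1/2}$ and $\mathcal E_0$ of multiplication by $c$. The standard coordinates of a simple algebra have rational structure constants and contain a rational primitive idempotent.

**Proposition A.1** ([11]). *If $\mathcal E$ is simple of rank at least two and $c$ is primitive, then $\mathcal E_{1/2}\ne\{0\}$. If $\xi$ lies in the cone of squares and $\xi_0=0$ or $\xi_1=0$, then $\xi_{1/2}=0$.*

The next bound applies to (SCHLCP) after writing $x$ and $s$ as squares.

**Theorem A.1** ([3]). *A solvable system of real polynomial equations of bounded degree, with rational coefficients and total encoding length $L$, has a solution of norm at most $2^{2^{\mathrm{poly}(L)}}$.*

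We use the PCP theorem in the following form.

**Theorem A.2** ([1, 15]). *There is $\gamma\in(0,1)$ such that every language in NP has a polynomial-time reduction to CNF formulas with three distinct variables per clause, with the following property. Members are mapped to satisfiable formulas. Nonmembers are mapped to formulas in which every assignment falsifies at least a fraction $\gamma$ of the clauses.*

The last result is Bonami's inequality. Its second part follows from the first by Hölder's inequality $\|Z\|_2\le\|Z\|_1^{1/3}\|Z\|_4^{2/3}$.

**Theorem A.3** ([24], Chapter 9). *If $Z$ is a polynomial of degree at most two in independent uniform signs, then $(\mathbb EZ^4)^{1/4}\le3(\mathbb EZ^2)^{1/2}$. Consequently, $\mathbb E|Z|\ge\frac19(\mathbb EZ^2)^{1/2}$.*

## References

[1] Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems, J. ACM 45, 501-555 (1998)

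[2] Asadi, S., Mansouri, H., Darvay, Zs., Zangiabadi, M.: On the $P_*(\kappa)$ horizontal linear complementarity problems over Cartesian product of symmetric cones, Optim. Methods Softw. 31, 233-257 (2016)

[3] Basu, S., Roy, M.-F.: Bounding the radii of balls meeting every connected component of semi-algebraic sets, J. Symbolic Comput. 45, 1270-1279 (2010)

[4] Briët, J., Regev, O., Saket, R.: Tight hardness of the non-commutative Grothendieck problem, Theory Comput. 13 (2017)

[5] Cameron, K., Edmonds, J.: Existentially polytime theorems, DIMACS Ser. Discrete Math. Theoret. Comput. Sci. 1, 83-100 (1990)

[6] Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem, Academic Press, Boston (1992)

[7] Coxson, G.E.: The P-matrix problem is co-NP-complete, Math. Program. 64, 173-178 (1994)

[8] Darvay, Zs., Rigó, P.R.: Interior-point algorithms for symmetric cone horizontal linear complementarity problems based on a new class of algebraically equivalent transformations, Corvinus Economics Working Papers 04/2022 (2022)

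[9] Dinur, I., Steurer, D.: Analytical approach to parallel repetition, Proc. 46th STOC, 624-633 (2014)

[10] Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York (2003)

[11] Faraut, J., Korányi, A.: Analysis on Symmetric Cones, Oxford University Press, New York (1994)

[12] Fukuda, K., Namiki, M., Tamura, A.: EP theorems and linear complementarity problems, Discrete Appl. Math. 84, 107-119 (1998)

[13] Fukuda, K., Terlaky, T.: Linear complementarity and oriented matroids, J. Oper. Res. Soc. Japan 35, 45-61 (1992)

[14] Guruswami, V., Raghavendra, P., Saket, R., Wu, Y.: Bypassing UGC from some optimal geometric inapproximability results, ACM Trans. Algorithms 12 (2016)

[15] Håstad, J.: Some optimal inapproximability results, J. ACM 48, 798-859 (2001)

[16] Illés, T., Nagy, M., Terlaky, T.: EP theorem for dual linear complementarity problems, J. Optim. Theory Appl. 140, 233-238 (2009)

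[17] Illés, T., Nagy, M., Terlaky, T.: Polynomial interior point algorithms for general linear complementarity problems, Alg. Oper. Res. 5, 1-12 (2010)

[18] Illés, T., Nagy, M., Terlaky, T.: A polynomial path-following interior point algorithm for general linear complementarity problems, J. Global Optim. 47, 329-342 (2010)

[19] Khot, S.: Hardness results for coloring 3-colorable 3-uniform hypergraphs, Proc. 43rd FOCS, 23-32 (2002)

[20] Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Comput. Sci. 538, Springer (1991)

[21] Luo, Z., Xiu, N.: Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones, Sci. China Ser. A 52, 1769-1784 (2009)

[22] Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems, arXiv:2611.07815 (2026)

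[23] Minty, G.J.: Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29, 341-346 (1962)

[24] O'Donnell, R.: Analysis of Boolean Functions, Cambridge University Press (2014)

[25] Ramana, M.V.: An exact duality theory for semidefinite programming and its complexity implications, Math. Program. 77, 129-162 (1997)

[26] Schaefer, M., Štefankovič, D.: Fixed points, Nash equilibria, and the existential theory of the reals, Theory Comput. Syst. 60, 172-193 (2017)

[27] Tseng, P.: Co-NP-completeness of some matrix classification problems, Math. Program. 88, 183-192 (2000)

[28] Väliaho, H.: $P_*$-matrices are just sufficient, Linear Algebra Appl. 239, 103-108 (1996)
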